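# Finitely Many Fixed Points and a Sharp Convergence Criterion for Monte Carlo Variational EM in Gaussian Hidden Potts Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Monte Carlo variational EM (MCVEM) algorithm of Forbes and Fort couples a mean-field step with a simulated partition function. Their convergence theorem needs a number $J_t$ of simulations that grows like a power of the iteration index $t$, and it only places the iterates near a set of fixed points, which might be a continuum. We strengthen it for hidden Potts models, and some related integer-valued interactions, observed in univariate Gaussian noise. We prove that the set is finite for every graph with an edge and every nonconstant image, with the class means, the class variances and the scalar interaction parameter all estimated. With the Gibbs sampler and $J_t/\ln t\to\infty$, the parameter estimates then converge to a single point on almost every path that is re-initialized finitely often, and we bound the rate. Almost every path is of this kind when the variances are bounded below and the interaction parameter is confined to a compact interval. The growth condition is sharp among nondecreasing schedules: when it fails, on almost no such path does the interaction parameter converge to an interior point of its range.**

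***Index Terms*—Functional transcendence, hidden Markov random fields, image segmentation, Markov chain Monte Carlo, variational expectation maximization (VEM).**

## I. Introduction

Hidden Markov random fields are a standard description of an image to be segmented, but their likelihood cannot be evaluated and the EM algorithm has to be approximated. Variational EM (VEM) replaces the conditional law of the labels by a product distribution [2], [3]. The partition function of the prior still obstructs the update of the interaction parameter. One may extend the mean-field approximation to the prior [4], [5], or simulate the partition function [6]. The MCVEM algorithm of Forbes and Fort [1] does the latter. Their main theorem [1, Th. 2], which builds on [7], assumes compactness and regularity conditions together with $\sum_t J_t^{-r/2}<\infty$ for a moment exponent $r\ge2$. It states that the variational objective converges almost surely to a connected component of its set of values on $\mathcal L$, the set of fixed points of VEM. If the relevant values have empty interior, the iterates approach a level set of the objective within $\mathcal L$. This leaves open the possibility that the estimates drift forever along a continuum.

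The usual route to a single limit is the Łojasiewicz inequality [8]. It is applied in [9] to a proximal variant of mean-field inference with known parameters (see also [10] on deterministic VEM in segmentation). This route needs rapidly decaying errors, for instance summable ones [11]. For diffusions with noise of size $t^{-a}$, convergence is proved in [12] when $a>1$, and a counterexample is given for $a=1$. With Monte Carlo errors of order $J_t^{-1/2}$, these conditions correspond to schedules growing faster than $t^2$. The experiments of [1] use exponents between 1.01 and 1.5.

Another route is to prove that the fixed points are isolated. Wang [13] combined curve selection with a transcendence theorem of Ax [14] to show that a homoscedastic Gaussian mixture density has finitely many critical points. This was extended to unequal covariances in [15] and [16]. Watanabe [17] obtained finiteness of the fixed points of binary belief propagation by an algebraic argument. In all these works the model parameters are given. We borrow Wang's strategy, but it does not suffice when the interaction parameter is estimated. Ax's inequality can then be an equality, and some priors do have curves of fixed points. The main step of this paper is an analysis of the equality case.

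We consider the model to which [1] applies its theorem, the Potts prior with univariate Gaussian noise, within a somewhat larger class of priors (Sections II and III). We prove that $\mathcal L$ is finite, with no genericity assumption on the image. On paths with finitely many re-initializations, we deduce convergence of the parameters to one point as soon as $J_t/\ln t\to\infty$, and we show that no other nondecreasing schedule can give an interior limit for the interaction parameter (Section IV). The results concern this class, not every model allowed by the abstract assumptions of [1]. An example shows that finiteness can fail outside it (Section V). Formal statements and proofs are in the appendices.

## II. Gaussian Hidden Potts Models and VEM Fixed Points

There are $N$ sites and $K$ classes. The labels $\mathbf z\in\mathcal Z=\{1,\dots,K\}^N$ have the prior
$$p_Z(\mathbf z;\beta)=W(\beta)^{-1}e^{\beta h(\mathbf z)},\qquad W(\beta)=\sum_{\mathbf z}e^{\beta h(\mathbf z)}.$$
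In the Potts model, $h(\mathbf z)$ counts the pairs of neighbors with equal labels. For nonconstant $h$, the function $m=(\ln W)'$ satisfies $m'>0$ and maps $\mathbb R$ onto $(\min h,\max h)$.

Given the labels, the observations $y_i\in\mathbb R$ are independent and Gaussian, with mean $\mu_k$ and standard deviation $\sigma_k$ in class $k$. Write $\theta=(\mu,\sigma)$ and $\psi=(\theta,\beta)\in\Psi=\mathbb R^K\times\Sigma^K\times\mathcal B$. Here $\mathcal B$ is a closed interval, possibly $\mathbb R$, and $\Sigma$ is either $(0,\infty)$ or $[\sigma_{\min},\infty)$ with $\sigma_{\min}>0$.

Let $\mathcal I$ be the set of product distributions on $\mathcal Z$, viewed as $N\times K$ arrays $q$ with rows $q_i$. Let $\mathcal I_+$ consist of those with positive entries. Put
$$s(q)=\sum_{\mathbf z}h(\mathbf z)\prod_i q_{iz_i},\quad n=\nabla s,\quad N_k=\sum_iq_{ik},\quad r_{ik}=\frac{y_i-\mu_k}{\sigma_k},\quad \rho_{ik}=\frac{r_{ik}^2}{2}.$$
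Up to a constant, the objective of VEM is the continuous function
$$F(q,\psi)=\beta s(q)-\ln W(\beta)-\sum_{i,k}q_{ik}(\ln q_{ik}+\ln\sigma_k+\rho_{ik}).$$
Its stationarity equations in $q$, $\mu_k$, $\sigma_k$ and $\beta$ are
$$q_{ik}=\Phi_{ik}(q,\psi):=\frac{\sigma_k^{-1}e^{\beta n_{ik}-\rho_{ik}}}{\sum_l\sigma_l^{-1}e^{\beta n_{il}-\rho_{il}}},\tag{1}$$
$$\sum_iq_{ik}r_{ik}=0,\qquad \sum_iq_{ik}(r_{ik}^2-1)=0,\qquad m(\beta)=s(q).\tag{2}$$
The row $\Phi_i$ does not depend on $q_i$. As a function of $q_i$ alone, $F$ equals $-\mathrm{KL}(q_i\|\Phi_i)$ plus a constant.

For $q\in\mathcal I_+$ and nonconstant data, $F(q,\cdot)$ has a unique maximizer $\hat\psi(q)=(\hat\theta(q),\hat\beta(q))$. It consists of the weighted means, the weighted standard deviations projected on $\Sigma$, and the projection of $m^{-1}(s(q))$ on $\mathcal B$. Define
$$\mathcal L'=\{(q,\psi)\in\mathcal I_+\times\Psi:\ q=\Phi(q,\psi),\ \psi=\hat\psi(q)\}.$$
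The limit set $\mathcal L$ of [1] is the subset of $\mathcal L'$ on which $q$ is a global maximizer of $F(\cdot,\psi)$.

## III. The MCVEM Algorithm

Fix positive integers $J_t$ and finite radii $\gamma^t$ with $\gamma=\inf_t\gamma^t>0$. Fix also increasing compact sets $\mathcal C^j\subset\mathcal I\times\Psi$ such that every compact subset of $\mathcal I_+\times\Psi$ lies in one of them. Starting from $(q^0,\psi^0)$ and $\tau^0=0$, iterate the following steps.

i) Obtain $q^{t+1}$ by one of two rules, fixed in advance. The *global rule* takes any maximizer of $F(\cdot,\psi^t)$ over $\mathcal I$. The *sweep rule* starts from $q^t$ and performs a finite positive number of sweeps, each of which sets $q_i\leftarrow\Phi_i(q,\psi^t)$ for $i=1,\dots,N$ in turn.

ii) Set $\theta^{t+1}=\hat\theta(q^{t+1})$.

iii) Simulate a Markov chain $Z^{1,t},\dots,Z^{J_t,t}$ with invariant law $p_Z(\cdot;\beta^t)$. Let $\beta^{t+1}$ maximize $\beta s(q^{t+1})-\ln\tilde W_t(\beta)$ over $\mathcal B^t=\{\beta\in\mathcal B:|\beta-\beta^t|\le\gamma^t\}$, where
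$$\tilde W_t(\beta)=\frac1{J_t}\sum_{j=1}^{J_t}e^{(\beta-\beta^t)h(Z^{j,t})}.$$

iv) If $(q^{t+1},\psi^{t+1})\notin\mathcal C^{\tau^t}$, reset it to $(q^0,\psi^0)$ and put $\tau^{t+1}=\tau^t+1$. Otherwise put $\tau^{t+1}=\tau^t$.

The theorem of [1] concerns the global rule. The sweep rule is an iterative solution of (1), as used in practice, and it may be stopped at any stage. We denote by $\Omega_0=\{\sup_t\tau^t<\infty\}$ the event that there are finitely many re-initializations.

## IV. Convergence to a Single Point

This section explains the results, which are stated formally in Appendix I. The model assumptions (**B1** and **B2**) say that the image is not constant and that $h$ is an integer-valued interaction of a single order $p\ge2$. The Potts model has $p=2$.

The first result (Theorem 1) is that $\mathcal L'$, and hence $\mathcal L$, is finite. Its size is bounded independently of the image. Thus assumption A4 of [1] and the empty-interior condition of [1, Th. 2] always hold in this class.

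The proof examines a hypothetical curve of solutions. Along it, the logarithms in (1) are rational functions of the unknowns. If $\beta$ is constant, a maximum principle for the variances shows that this contradicts Ax's inequality. If $\beta$ varies, it supplies one extra transcendental function, which is exactly what the inequality requires. We then use the fact that (1) and (2) are the equations of a gradient. This yields an orthogonality relation, and a sum-of-squares identity forces the mean field to be constant along the curve, up to a term common to all classes. That is incompatible with a varying $\beta$ when $p\ge2$.

Once the limit set is finite, the errors of Step iii) need only tend to zero, however slowly (Proposition 1). This leads to the second result (Theorem 2). For the Gibbs sampler with $J_t/\ln t\to\infty$, the sequence $\psi^t$ converges almost surely on $\Omega_0$. Under the sweep rule, $q^t$ converges as well. Under the global rule, $q^t$ has finitely many cluster points, and it can have more than one only if $F(\cdot,\psi^*)$ has several global maximizers at the limit $\psi^*$. A compactness condition at a single level of $F$ (**B3**) makes $\Omega_0$ almost sure.

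The growth condition cannot be weakened. A run of a small multiple of $\ln t$ extreme configurations appears at the end of the simulated chain for infinitely many $t$. Unless $J_t$ is much longer than such a run, $\beta^t$ cannot settle at an interior point. By comparison, the summability condition of [1] forces $J_t/t^{2/r}\to\infty$ for a nondecreasing schedule.

## V. Application to Image Segmentation

For the Potts model on any graph with an edge, **B2** holds with the potentials $\mathbb 1\{z_i=z_j\}-1/K$. Integer edge weights of either sign are also allowed, as are sums of products of $p$ binary spins.

Some condition is needed for stability. If $\Sigma=(0,\infty)$, assign site 1 alone to class 1, put $\mu_1=y_1$ and let $\sigma_1\to0$. Then $F\to+\infty$, so no superlevel set of $F$ is compact. This familiar degeneracy also affects the compactness used in [1]. In that case Theorem 2 applies on $\Omega_0$. If $\Sigma=[\sigma_{\min},\infty)$ and $\mathcal B$ is compact, **B3** is automatic and the convergence is almost sure.

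Under either of these readings, all the schedules tried in [1] give convergent parameter estimates, at a polynomial rate. The schedule $J_t=\lceil(\ln(t+2))^2\rceil$ also gives convergence. Under the sweep rule, the estimated label is eventually constant at every site where the limiting row $q_i^*$ has a unique largest entry.

The restriction $p\ge2$ is necessary. Let $K=2$ and let $h$ count the sites in class 1, an interaction of order one. Give both classes the empirical mean and standard deviation of the image, the latter projected on $\Sigma$, and take $q=p_Z(\cdot;\beta)$. This $q$ is the exact posterior and $s(q)=m(\beta)$. Hence $\mathcal L$ contains a curve indexed by $\beta\in\mathcal B$. The exact iteration does not move along this curve. Any bounded sequence $\beta^t$ with small and vanishing increments, convergent or not, therefore arises from vanishing errors in Step iii). Theorem 1 and Proposition 1 both fail here, although $F$ is analytic.

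## VI. Discussion and Future Work

For the models considered, the limit set of [1] is finite, and the nondecreasing schedules that allow a single interior limit are characterized. The results are asymptotic for a fixed image. Our constants deteriorate exponentially with $N$, the exponent in the rate is not explicit, and the limit need not be a local maximum of $F$.

Two extensions remain open. With multivariate observations and class-dependent covariances, the maximum principle in Appendix II loses a factor equal to the dimension. With several interaction parameters, Ax's inequality is no longer forced to be an equality.

## Appendix I. Convergence Theorems

### A. Model Assumptions

**B1:** $K\ge2$, and the $y_i$ are not all equal.

**B2:** The function $h$ is nonconstant and integer-valued. For some $p\ge2$,
$$h(\mathbf z)=h_0+\sum_{|C|=p}V_C(\mathbf z_C),$$
where $C$ ranges over sets of sites and each $V_C$ sums to zero over any one of its arguments.

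Under **B2**, the restriction of $s-h_0$ to $\mathcal I$ is homogeneous of degree $p$ in the entries $q_{ik}-1/K$. Euler's identity gives
$$\sum_{i,k}(q_{ik}-1/K)\,n_{ik}=p\,(s-h_0).\tag{3}$$

The map $\hat\theta$ is bounded. Choose $R_0$ that bounds the coordinates of $\theta^0$ and of every $\hat\theta(q)$ in absolute value, and put $\Psi_0=\{\psi\in\Psi:|\mu_k|,\sigma_k\le R_0\text{ for all }k\}$. The next assumption is used only for stability.

**B3:** For some $\delta>0$, the set $\{(q,\psi)\in\mathcal I\times\Psi_0:F(q,\psi)\ge F(q^0,\psi^0)-\delta\}$ is compact.

### B. Monte Carlo Approximations

**B4:** The sequence $J_t$ is deterministic and nondecreasing. Each transition in Step iii) is one systematic sweep of the Gibbs sampler. The initial state $Z^{0,t}$ is arbitrary and may depend on the past. All choices made by the algorithm are measurable functions of the past.

Let $P_\beta$ be the kernel of one Gibbs sweep. Any configuration can be reached in one sweep, so for each $R$ there is $c_R\in(0,1)$ such that
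$$P_\beta(\mathbf z,\mathbf z')\ge c_R\qquad\text{for all }\mathbf z,\mathbf z'\text{ and }|\beta|\le R.\tag{4}$$
By invariance, $p_Z(\mathbf z';\beta)\ge c_R$ too.

### C. Statements

*Theorem 1:* Assume **B1** and **B2**. Freeze any subset of the coordinates of $\psi$ at given values, and delete the corresponding equations from (2). The remaining system (1), (2) has finitely many solutions with $q\in\mathcal I_+$ and all $\sigma_k>0$. In particular, $\mathcal L'$ and $\mathcal L$ are finite. All these cardinalities are bounded by a constant depending only on $N$, $K$ and $h$.

*Theorem 2:* Assume **B1**, **B2** and **B4**.

(a) Suppose $J_t/\ln t\to\infty$. Almost surely on $\Omega_0$, the sequence $\psi^t$ converges to a point $\psi^*$. Under the global rule, all cluster points of $(q^t,\psi^t)$ lie in the finite set $\mathcal L$. Under the sweep rule, $(q^t,\psi^t)$ converges to a point of $\mathcal L'$. Under both rules there is a deterministic $\kappa>0$ such that, almost surely on $\Omega_0$,
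$$|\psi^t-\psi^*|=O(\epsilon_t^{\kappa}),\qquad \epsilon_t=\frac1t+\sup_{t'\ge t/2}\frac{\ln t'}{J_{t'}}.$$

(b) If $J_t/\ln t\to\infty$ and **B3** holds, then $\mathbb P(\Omega_0)=1$.

(c) If $J_t/\ln t$ does not tend to infinity, the event that $\Omega_0$ occurs and $\beta^t$ converges to an interior point of $\mathcal B$ has probability zero.

## Appendix II. Finiteness of the Fixed Points

### A. Tools and Notation

We use four published facts.

1. A set defined by polynomial and exponential equations and inequalities has finitely many connected components, and their number is bounded uniformly in the real parameters of the definition [18], [19].
2. A real analytic set with a nonisolated point contains a nonconstant analytic arc [20, §19].
3. The $\mathbb R$-derivations of a finitely generated field $\mathcal R\supset\mathbb R$ form an $\mathcal R$-vector space of dimension $\operatorname{trdeg}_{\mathbb R}\mathcal R$. An element is algebraic over an intermediate field if every derivation vanishing on that field kills it [21, Ch. VIII].
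4. (Ax [14, Th. 3]) Let $\mathcal D_0$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $X_1,\dots,X_j$ be linearly independent over $\mathbb Q$ modulo $C$. Let $Y_1,\dots,Y_j$ be nonzero and satisfy $\partial Y_l=Y_l\,\partial X_l$ for all $\partial\in\mathcal D_0$. Then $\operatorname{trdeg}_C C(X,Y)\ge j+\operatorname{rank}(\partial X_l)_{\partial,l}$.

At a point of $\mathcal L'$, each parameter either satisfies its equation in (2) or equals an endpoint of its range. So $\mathcal L'$ is covered by at most $3\cdot2^K$ of the solution sets in Theorem 1. By facts 1 and 2, it suffices to prove that none of these sets contains a nonconstant analytic arc.

Suppose that such an arc exists, and regard $q,\mu,\sigma,\beta$ as analytic functions on an open interval. Let $\mathcal M$ be the fraction field of the analytic functions on that interval, and let $D$ be differentiation. Inequalities in $\mathcal M$ are meant pointwise, away from poles.

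For $N\times K$ arrays, $\langle\cdot,\cdot\rangle$ is the standard pairing, quotients are entrywise, and $\bar v_{ik}=v_{ik}-K^{-1}\sum_lv_{il}$. A vector indexed by $k$ is identified with an array having identical rows. Set
$$x=\beta\bar n-\bar\rho,\qquad w_{ik}=e^{x_{ik}},\qquad b=e^\beta,$$
$$\mathcal R_0=\mathbb R(q,\mu,\sigma,w,b),\qquad \mathcal R=\mathcal R_0(\beta)\subset\mathcal M.$$
The entries of $n$ and $\rho$ belong to $\mathcal R_0$, and those of $x$ belong to $\mathcal R$. Let $\mathcal D$ be the space of $\mathbb R$-derivations of $\mathcal R$. For $\partial\in\mathcal D$, write
$$\nu_k=\partial\mu_k/\sigma_k,\qquad \xi_k=\partial\sigma_k/\sigma_k,$$
with primes for a second derivation $\partial'$. The array $\partial q$ has zero row sums, so $\langle\partial q,\bar v\rangle=\langle\partial q,v\rangle$ for any $v$.

By (1), $w_{ik}^K=(q_{ik}\sigma_k)^K/\prod_lq_{il}\sigma_l$. Hence
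$$\partial w/w=\overline{\partial q/q+\xi}.\tag{5}$$
Apply $\partial$ to (2), after multiplying the first two equations by $\sigma_k$ and $\sigma_k^2$. This gives
$$\sum_ir_{ik}\,\partial q_{ik}=N_k\nu_k,\qquad\sum_i(r_{ik}^2-1)\,\partial q_{ik}=2N_k\xi_k,\qquad\partial s=m'(\beta)\,\frac{\partial b}{b},\tag{6}$$
each identity being valid when the corresponding parameter is not frozen. The second uses $\partial\mu_k\sum_iq_{ik}r_{ik}=0$, which holds whether or not $\mu_k$ is frozen. The third holds because $h$ is integer-valued, so that $m(\beta)$ is a rational function of $b$.

Finally, $\xi_k+\partial\rho_{ik}=-r_{ik}\nu_k-(r_{ik}^2-1)\xi_k$. Every derivation kills the frozen parameters, so (6) gives, in all cases,
$$\langle\partial'q,\xi+\partial\rho\rangle=-\sum_kN_k(\nu_k\nu_k'+2\xi_k\xi_k').\tag{7}$$

### B. Proof of Theorem 1

*Step 1: If $\partial w=0$, then $\partial$ vanishes on $\mathcal R_0$.* By (5), $\partial q_{ik}/q_{ik}+\xi_k=a_i$ does not depend on $k$. Multiplying by $q_{ik}$ and summing over $k$ gives $a_i=\sum_kq_{ik}\xi_k$. If $\sigma_k$ is not frozen, (2) and (6) give
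$$2\xi_k=\sum_i\frac{q_{ik}r_{ik}^2}{N_k}\,a_i-\sum_i\frac{q_{ik}}{N_k}\,a_i .$$
By (2), both sums are convex combinations of the $a_i$. Thus $2|\xi_k|\le\operatorname{osc}a$, where $\operatorname{osc}$ denotes the maximum minus the minimum. The bound is trivial for frozen $\sigma_k$. Therefore
$$\operatorname{osc}\xi\le2\max_k|\xi_k|\le\operatorname{osc}a.$$
All $q_{ik}$ are positive, so $\operatorname{osc}a<\operatorname{osc}\xi$ unless the $\xi_k$ are all equal. They are therefore all equal. Then $\operatorname{osc}a=0$, and so $\xi=0$, $a=0$ and $\partial q=0$. By (6), $\partial\mu=0$ and $\partial b=0$. This proves the claim. By fact 3, $\mathcal R_0$ is algebraic over $\mathbb R(w)$.

*Step 2: Ax's inequality is an equality.* Let $d$ be the dimension of the $\mathbb Q$-span of the $x_{ik}$ modulo $\mathbb R$. Let $d'\ge d$ be the corresponding dimension with $\beta$ included. The $w_{ik}$ are algebraic over the field generated by $d$ of them, so Step 1 gives $\operatorname{trdeg}\mathcal R_0\le d$. Put
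$$\mathcal D_0=\{\partial\in\mathcal D:\ \partial w/w=\partial x,\ \partial b/b=\partial\beta\}.$$
The derivation $D:\mathcal R\to\mathcal M$ lies in $\mathcal M\otimes\mathcal D$ and satisfies these linear equations, whose coefficients are in $\mathcal R$. It is thus an $\mathcal M$-linear combination of elements of $\mathcal D_0$. Consequently the common kernel of $\mathcal D_0$ is $\mathbb R$. As the arc is nonconstant, $\mathcal D_0\ne\{0\}$.

Apply fact 4 to $d'$ of the functions $x_{ik},\beta$ forming a basis modulo $\mathbb R$, and to their exponentials. An element of $\mathcal D_0$ that kills this basis kills $x$, $\beta$ and $w$, and so is zero by Step 1. The rank in fact 4 therefore equals $\dim\mathcal D_0$, and
$$d+1\le d'+\dim\mathcal D_0\le\operatorname{trdeg}\mathcal R\le\operatorname{trdeg}\mathcal R_0+1\le d+1.$$
Equality holds throughout. Thus $\dim\mathcal D=d+1$, $\dim\mathcal D_0=1$, and $\beta$ is transcendental over $\mathcal R_0$. In particular, $\beta$ is nonconstant, so it is not frozen. Moreover $d'=d$, so there is a rational array $c$ with
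$$\beta-\langle c,x\rangle\in\mathbb R.\tag{8}$$

*Step 3: Linear consequences.* Define
$$\Lambda=\{\lambda\in\mathbb Q^{N\times K}:\langle\lambda,x\rangle\in\mathbb R\},\qquad U=\Lambda^\perp\subset\mathbb R^{N\times K}.$$
Then $\dim U=d$. Let $U_{\mathcal R}$ be the $\mathcal R$-span of $U$. For integer $\lambda\in\Lambda$, both $\langle\lambda,x\rangle$ and $\prod w_{ik}^{\lambda_{ik}}$ are real constants. Hence $\partial x$ and $\partial w/w$ belong to $U_{\mathcal R}$ for every $\partial\in\mathcal D$.

The same reasoning applied to (8) shows that the linear map
$$\omega:\mathcal D\to U_{\mathcal R},\qquad\omega(\partial)=\partial w/w-\partial x,$$
satisfies $\langle c,\omega(\partial)\rangle=\partial b/b-\partial\beta$. Its kernel is therefore $\mathcal D_0$. By the dimensions found in Step 2, $\omega$ is onto.

Next, substitute $x=\beta\bar n-\bar\rho$ in the relations $\langle\lambda,x\rangle\in\mathbb R$ and in (8). Since $\beta$ is transcendental over $\mathcal R_0$, we may compare its coefficients. We find $\langle\lambda,\bar n\rangle=0$ and $\langle\lambda,\bar\rho\rangle\in\mathbb R$ for $\lambda\in\Lambda$, and $\langle c,\bar n\rangle=1$. Thus
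$$\bar n\in U_{\mathcal R},\qquad\langle c,\bar n\rangle=1,\qquad\partial\bar\rho\in U_{\mathcal R}\quad\text{for all }\partial\in\mathcal D.\tag{9}$$

*Step 4: Orthogonality.* Consider the bilinear form
$$Q(\partial,\partial')=\langle\partial'q,\omega(\partial)\rangle-\partial's\,\langle c,\omega(\partial)\rangle.$$
Expand it using (5)–(7) and $\partial's=\langle\partial'q,n\rangle$. The two terms in $\partial\beta\,\partial's$ cancel, leaving
$$Q(\partial,\partial')=\sum_{i,k}\frac{\partial q_{ik}\,\partial'q_{ik}}{q_{ik}}-\sum_kN_k(\nu_k\nu_k'+2\xi_k\xi_k')-\beta\,\nabla^2s(\partial q,\partial'q)-\frac{\partial s\,\partial's}{m'(\beta)}.$$
So $Q$ is symmetric. For $\partial_0\in\mathcal D_0$ we have $\omega(\partial_0)=0$, whence $Q(\partial,\partial_0)=Q(\partial_0,\partial)=0$ for all $\partial$.

Because $\omega$ is onto, this says that $\partial_0$ kills $\langle q,v\rangle-s\langle c,v\rangle$ for every $v\in U$. That element lies in the common kernel of $\mathcal D_0$, so it is a real constant and every derivation kills it. By linearity in $v$,
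$$\langle\partial q,v\rangle=\partial s\,\langle c,v\rangle\qquad\text{for all }\partial\in\mathcal D,\ v\in U_{\mathcal R}.\tag{10}$$

*Step 5: The space $U$ is a line.* Let $\partial b=\partial\beta=0$. Then $\partial s=0$ by (6). By Step 3, we may take $v=\partial w/w-\partial\bar\rho$ in (10). Using (5) and (7), we obtain
$$\begin{aligned}0&=\langle\partial q,\ \partial q/q+2\xi\rangle-\langle\partial q,\ \xi+\partial\rho\rangle\\&=\sum_{i,k}q_{ik}\Big(\frac{\partial q_{ik}}{q_{ik}}+\xi_k\Big)^2+\sum_kN_k(\nu_k^2+\xi_k^2).\end{aligned}$$
Every square vanishes. So $\partial$ kills $\sigma$, $\mu$ and $q$, and by (5) it kills $w$. Hence $\partial=0$. The map $\partial\mapsto(\partial b,\partial\beta)$ is therefore injective, which gives $d+1\le2$. By (9), $U\neq\{0\}$. Thus $U=\mathbb Rv$ for a real array $v$, and (9) shows that $\bar n=v/\langle c,v\rangle$ is constant along the arc.

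*Step 6: Contradiction.* In (3) we may replace $n$ by $\bar n$. Differentiating along the arc gives $p\,Ds=\langle Dq,\bar n\rangle=Ds$. Since $p\ge2$, the function $s=m(\beta)$ is constant. Then $\beta$ is constant, contrary to Step 2. ∎

## Appendix III. Convergence of the Iterates

### A. Gain of One Iteration

In this appendix, $q^{t+1}$ and $\psi^{t+1}$ denote the values computed before Step iv). Write $F^t=F(q^t,\psi^t)$ and $\varphi_t(\beta)=\beta s(q^{t+1})-\ln W(\beta)$. Define the gain of an exact iteration and the error of Step iii) by
$$\Delta_t=\max_{\beta\in\mathcal B^t}F(q^{t+1},\theta^{t+1},\beta)-F^t,\qquad\eta_t=\max_{\mathcal B^t}\varphi_t-\varphi_t(\beta^{t+1}).$$
Then
$$F(q^{t+1},\psi^{t+1})=F^t+\Delta_t-\eta_t.\tag{11}$$
The gain $\Delta_t$ is the sum of three nonnegative gains, due to $q$, $\theta$ and $\beta$. On $\mathcal I_+\times\Psi$, let
$$g(q,\psi)=|q-\Phi(q,\psi)|^2+|\psi-\hat\psi(q)|^2.$$
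This function is continuous and subanalytic, and its zero set is $\mathcal L'$.

*Lemma 1:* For each compact $\mathcal K\subset\Psi$ there are a compact $\mathcal K'\subset\mathcal I_+$ and $c>0$ such that, whenever $\psi^t\in\mathcal K$,
$$q^{t+1}\in\mathcal K',\qquad\Delta_t\ge c\,g(q^{t+1},\psi^t).$$
Moreover, each sweep of that iteration moves $q$ by at most $\sqrt{2\Delta_t}$ and ends at some $q'$ with $c\,|q'-\Phi(q',\psi^t)|^2\le\Delta_t$.

*Proof:* The entries of $\Phi$ are bounded below on $\mathcal I\times\mathcal K$. Under either rule, each row of $q^{t+1}$ is a value of $\Phi_i(\cdot,\psi^t)$. This gives $\mathcal K'$.

Under the global rule, $q^{t+1}=\Phi(q^{t+1},\psi^t)$. Under the sweep rule, updating site $i$ raises $F$ by $\mathrm{KL}(q_i\|\Phi_i)\ge\frac12|q_i-\Phi_i|^2$, by Pinsker's inequality. This bounds the displacement during a sweep. Each row of the output $q'$ equals $\Phi_i$ evaluated at an array within $\sqrt{2\Delta_t}$ of $q'$. Since $\Phi$ is uniformly Lipschitz in $q$, the bound on $|q'-\Phi(q',\psi^t)|$ follows.

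Let $v_k$ be the weighted variance of the data in class $k$ under $q^{t+1}$. By **B1**, it is bounded below on $\mathcal K'$. The gain due to $\theta$ is
$$\sum_kN_k\Big\{\frac{(\mu_k^t-\mu_k^{t+1})^2}{2(\sigma_k^t)^2}+\phi_k(\sigma_k^t)-\phi_k(\sigma_k^{t+1})\Big\},\qquad\phi_k(\sigma)=\ln\sigma+\frac{v_k}{2\sigma^2}.$$
As a function of $\ln\sigma$, $\phi_k$ has second derivative $2v_k/\sigma^2$, and $\sigma_k^{t+1}$ minimizes it over $\Sigma$. This gain is thus at least a constant times $|\theta^t-\theta^{t+1}|^2$.

Finally, $\beta^t$ and $\hat\beta(q^{t+1})$ lie in a fixed compact interval, of length $\ell>0$ say, on which $\varphi_t''=-m'$ is bounded away from zero. Moving from the first point to the second gains at least a constant times their squared distance. A fraction $\min(1,\gamma/\ell)$ of this move stays in $\mathcal B^t$. By concavity, it achieves at least that fraction of the gain. ∎

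### B. Vanishing Perturbations

*Proposition 1:* Assume **B1** and **B2**. Consider a path in which Step iii) returns arbitrary points of $\mathcal B^t$, and suppose that $\eta_t\mathbb 1\{|\beta^t|\le R\}\to0$ for every $R$.

(a) If there are finitely many re-initializations, the convergence statements of Theorem 2(a) hold for this path. For some $\alpha\ge1$ independent of the path,
$$|\psi^t-\psi^*|=O\big(\bar\eta_t^{\,1/\alpha^2}\big),\qquad\bar\eta_t=\frac1t+\sup_{t'\ge t/2}\eta_{t'}.$$

(b) Under **B3**, there are finitely many re-initializations.

*Proof:* We begin with a barrier argument of the kind used in [7]. Let $\mathcal K\subset\Psi$ be compact, and let $a<a'$ be such that $[a,a']$ misses the finite set $F(\mathcal L')$. We claim that, for all large $t$,
$$\psi^t\in\mathcal K\ \text{ and }\ F^t\ge a\quad\Longrightarrow\quad F(q^{t+1},\psi^{t+1})\ge a.\tag{12}$$
Suppose that $\Delta_t\to0$ along a sequence of times with $\psi^t\in\mathcal K$ and $F^t\in[a,a']$. By Lemma 1, $(q^{t+1},\psi^t)$ has a cluster point in $\mathcal L'$ along these times. Since $0\le F(q^{t+1},\psi^t)-F^t\le\Delta_t$, the value of $F$ there lies in $[a,a']$, which is impossible. So $\Delta_t$ is eventually bounded away from zero at such times, and (11) gives (12) when $F^t\le a'$. When $F^t>a'$, it is enough that $\eta_t<a'-a$.

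*Stability.* Let $\mathcal K$ be the projection on $\Psi$ of the set in **B3**, and choose $[a,a']\subset(F^0-\delta,F^0)$ as above. Take $j$ with $\mathcal K'\times\mathcal K\subset\mathcal C^j$. If there were infinitely many re-initializations, one would occur at a time beyond which (12) holds and the counter is at least $j$. By induction using (12), every subsequent candidate would satisfy $F\ge a$. It would then lie in $\mathcal K'\times\mathcal K$ and be accepted. This contradiction proves (b).

*Convergence of the parameters.* Assume now that there are finitely many re-initializations. Then $\psi^t$ stays in a compact set, $F^t$ is bounded, and $\eta_t\to0$. If $\liminf F^t<\limsup F^t$, we could choose $[a,a']$ strictly between these values and contradict (12). Thus $F^t$ converges to some $F^*$, and (11) gives $\Delta_t\to0$. By Lemma 1, all cluster points of $(q^{t+1},\psi^t)$ lie in $\mathcal L'$, and $\psi^t-\hat\psi(q^{t+1})\to0$.

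In particular, $\theta^{t+1}-\theta^t\to0$, and eventually $\hat\beta(q^{t+1})\in\mathcal B^t$. Strong concavity then gives $|\beta^{t+1}-\hat\beta(q^{t+1})|^2=O(\eta_t)$. Hence $\psi^{t+1}-\psi^t\to0$. A bounded sequence with vanishing increments has a connected set of cluster points. Here that set is finite by Theorem 1, so $\psi^t$ converges to a point $\psi^*$.

*The variational component.* Under the global rule, every cluster point of $q^t$ maximizes $F(\cdot,\psi^*)$ by continuity. Together with $\psi^*$, it therefore forms a point of $\mathcal L$.

Under the sweep rule, list the outputs of all sweeps of all iterations in a single sequence. By Lemma 1, its increments tend to zero and its cluster points solve $q=\Phi(q,\psi^*)$. This equation has finitely many solutions, by Theorem 1 with all parameters frozen. The sequence therefore converges, and so does its subsequence $q^t$.

*Rate.* Let $d_t$ be the distance from $(q^{t+1},\psi^t)$ to $\mathcal L'$, and put $e_t=F^*-F^t$. For large $t$, the nearest point of $\mathcal L'$ is a cluster point, with parameter $\psi^*$ and value $F^*$. Hence $|\psi^t-\psi^*|\le d_t$ and $|e_t|=O(d_t+\Delta_t)$.

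The Łojasiewicz inequality [22, Th. 6.4] states that a continuous subanalytic function on a compact set is bounded below in absolute value by a constant times a power of the distance to its zero set. Apply it to $g$ near the finitely many points of $\mathcal L'$. With Lemma 1, this gives $d_t^\alpha=O(\Delta_t)$ for some $\alpha\ge1$ independent of the path. So $|e_t|^\alpha=O(\Delta_t)$, and for some $c>0$ and all large $t$,
$$e_{t+1}\le e_t-c|e_t|^\alpha+\eta_t.$$

Fix a large $t$ and put $\ell_t=(5\bar\eta_t/c)^{1/\alpha}$. For $t'\ge t/2$ we always have $e_{t'+1}\le e_{t'}+\bar\eta_t$. If $|e_{t'}|\ge\ell_t$, we have $e_{t'+1}\le e_{t'}-4\bar\eta_t$. It follows that $e_{t'}>-\ell_t$ for all $t'\ge t/2$, since otherwise the sequence would tend to $-\infty$.

Nor can $e_{t'}\ge\ell_t$ hold throughout $[t/2,t]$. The sequence would then drop by at least $2t\bar\eta_t\ge2$ over this interval, whereas it tends to zero. Once it is below $\ell_t$, it stays below $\ell_t+\bar\eta_t$. Therefore $|e_t|$ and $|e_{t+1}|$ are $O(\bar\eta_t^{1/\alpha})$. By (11), the same holds for $\Delta_t=e_t-e_{t+1}+\eta_t$. Hence $d_t=O(\bar\eta_t^{1/\alpha^2})$. ∎

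### C. Proof of Theorem 2(a) and (b)

Let $\hat\pi_t$ be the empirical distribution of the sample in Step iii), and let $\pi_t=p_Z(\cdot;\beta^t)$. The quantities $\tilde W_t(\beta)$ and $W(\beta)/W(\beta^t)$ are the integrals of the same positive function against $\hat\pi_t$ and $\pi_t$. The absolute value of their log-ratio is thus at most $\max_{\mathbf z}|\ln(\hat\pi_t(\mathbf z)/\pi_t(\mathbf z))|$, for every $\beta$. Consequently,
$$\eta_t\le2\max_{\mathbf z}\big|\ln(\hat\pi_t(\mathbf z)/\pi_t(\mathbf z))\big|.\tag{13}$$

We bound the right side through the Poisson equation, as in [23]. Let $\mathcal F_t$ contain everything determined before the draws of iteration $t$, including $q^{t+1}$ and $Z^{0,t}$. Condition on $\mathcal F_t$, suppose $|\beta^t|\le R$, and write $P=P_{\beta^t}$. Let $f$ be the indicator of a configuration. By (4), $\operatorname{osc}(P^jf)\le(1-c_R)^j$. So $\hat f=\sum_{j\ge0}(P^jf-\pi_tf)$ is bounded by $1/c_R$ and satisfies $\hat f-P\hat f=f-\pi_tf$. Hence
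$$J_t(\hat\pi_tf-\pi_tf)=\sum_{j=1}^{J_t}\{\hat f(Z^{j,t})-P\hat f(Z^{j-1,t})\}+P\hat f(Z^{0,t})-P\hat f(Z^{J_t,t}).$$
The sum is a martingale with increments bounded by $2/c_R$. By Azuma's inequality, its absolute value exceeds $(4/c_R)\sqrt{J_t\ln t}$ with conditional probability at most $2t^{-2}$.

Apply the Borel–Cantelli lemma to each configuration and each integer $R$. Since $\pi_t\ge c_R$ and $\ln t/J_t\to0$, (13) shows that, almost surely,
$$\eta_t\,\mathbb 1\{|\beta^t|\le R\}=O\big(\sqrt{\ln t/J_t}\big)\qquad\text{for every }R.$$
Proposition 1 therefore applies to almost every path. On $\Omega_0$ we have $\bar\eta_t=O(\epsilon_t^{1/2})$, so we may take $\kappa=1/(2\alpha^2)$. ∎

### D. Proof of Theorem 2(c)

There is $C>0$ such that $J_T\le C\ln T$ for infinitely many $T$. For such $T\ge4$, monotonicity gives $J_t\le2C\ln t$ throughout $[T/2,T]$. Thus the set $\mathcal T=\{t\ge2:J_t\le2C\ln t\}$ satisfies $\sum_{t\in\mathcal T}t^{-1/2}=\infty$.

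Fix an integer $R$, and put
$$\chi=\frac1{2\ln(1/c_R)},\qquad j_t=\min(J_t,\lceil\chi\ln t\rceil).$$
For $t\in\mathcal T$ we have $j_t/J_t\ge c_0:=\min(1,\chi/(2C))$. Let $\tilde m_t=(\ln\tilde W_t)'$, so that $\tilde m_t(\beta^t)$ is the sample mean of $h$.

Condition on $\mathcal F_t$ and on the first $J_t-j_t$ draws, and suppose $|\beta^t|\le R$. Consider two continuations of the chain: all remaining draws equal a fixed maximizer of $h$, or all equal a fixed minimizer. By (4), each has probability at least $c_R^{j_t}\ge c_Rt^{-1/2}$. Their sample means differ by $(j_t/J_t)\operatorname{osc}h$. For $t\in\mathcal T$, at least one of them therefore gives
$$|\tilde m_t(\beta^t)-s(q^{t+1})|\ge\tfrac12c_0\operatorname{osc}h.\tag{14}$$
Lévy's extension of the Borel–Cantelli lemma [24, §12.15] states that adapted events occur infinitely often, almost surely, where their conditional probabilities have an infinite sum. So (14) occurs infinitely often, almost surely on $\{\sup_t|\beta^t|\le R\}$.

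Now take a path in $\Omega_0$ on which $\beta^t$ converges to an interior point of $\mathcal B$. For large $t$, the point $\beta^{t+1}$ is interior to $\mathcal B^t$, so $\tilde m_t(\beta^{t+1})=s(q^{t+1})$. The derivative of $\tilde m_t$ is a variance of $h$, and hence lies in $[0,(\operatorname{osc}h)^2]$. The left side of (14) is then at most $(\operatorname{osc}h)^2|\beta^{t+1}-\beta^t|$, which tends to zero. Such paths are bounded by some integer $R$, so they form a null set. ∎
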